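\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tS}{\tilde S}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat\theta}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\title{Convergence of Real-time Recurrent Learning (RTRL)\\ at a Rate Independent of the Network's Memory}
\author{Claude}
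\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time recurrent learning (RTRL) trains a recurrent neural network (RNN) online, using a hidden state and forward derivatives that were computed under earlier values of the parameters. Existing convergence proofs treat this staleness as a small error, so they need the network to forget much faster than it learns. Long memory, however, is the main reason to use RTRL. We prove that no such separation of time scales is needed for a class of gated RNNs with unconstrained biases, and hence unbounded memory. From any initialization, $T$ steps of RTRL on a data sequence with mixing time $\tau$ produce a parameter at which the expected squared gradient of the stationary loss is $O(\sqrt{\tau/T})$. The constant does not depend on the memory of the network, which may exceed $T$. The parameter is an RTRL iterate with an explicit correction to its biases. For decreasing learning rates we obtain almost sure convergence. The class contains densely connected gated networks with small coupling weights and, with constant layerwise learning rate multipliers, deep gated stacks with arbitrary bounded weights. Counterexamples show that the trained biases, the gain condition and the correction are each needed.
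\end{abstract}

\section{Introduction}

There are two classical ways to train an RNN on a long data sequence. Truncated backpropagation through time (TBPTT) differentiates through a window of recent steps and ignores everything earlier. RTRL \cite{RF,WZ} carries the derivative of the hidden state forward in time and truncates nothing. The difference matters when the network remembers for much longer than an affordable window. This has renewed interest in RTRL, especially for element-wise recurrences, where it costs little more than running the network \cite{Irie,Zucchet}.

Long memory is also where RTRL is hardest to justify. A network with memory $\cM$ holds a state and forward derivatives built from the last $\cM$ values of the parameters. With learning rate $\alpha$, these values can be $\alpha\cM$ apart. The usual remedy, going back to Williams and Zipser \cite{WZ}, is to learn slowly compared with the dynamics of the network, and the existing theory works in that regime. Mass\'e and Ollivier \cite{MO} prove local convergence near an exponentially stable optimum for small enough learning rates. Lam, Sirignano and Spiliopoulos \cite{LSS}, whose paper is our starting point, prove that $\E|\nabla L(\theta_t)|\to0$ from every initialization, where $L$ is the stationary loss. Their assumptions make the hidden state contract by a factor below $1/4$ at each step, so the memory is about one step. Wang and Sirignano \cite{WS} treat dissipative diffusions. Farr et al.\ \cite{Farr} bound the error in the forward derivatives by a multiple of $\alpha\cM^2$ under uniform contraction. None of these results gives a global guarantee for a network that is free to lengthen its own memory, or any guarantee when $\alpha\cM$ is large.

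We study gated networks
\begin{equation}\label{eq:intro}
S^i_{t+1}=(1-z^i_t)S^i_t+z^i_t\,g^i_t,\qquad i=1,\dots,N,
\end{equation}
in which the gate $z^i_t\in(0,1]$ and the candidate $g^i_t$ depend on the parameters, the input and the hidden state. The biases are unconstrained, so the gates can be arbitrarily small. Our main result, Theorem \ref{thm:main}, states that $T$ steps of RTRL give a parameter $\theta^\star$ with
\begin{equation}\label{eq:rate}
\E|\nabla L(\theta^\star)|^2\le C\,\bigl(1+L(\theta_0)\bigr)\sqrt{\tau/T}.
\end{equation}
This is the rate known for models with no memory at all trained on Markov data \cite{DL,Even}. The constant $C$ does not depend on how small the gates are, at initialization or later. In particular, RTRL can find an approximate stationary point of $L$ long before the network has had time to become stationary. No projection, clipping or recomputation is used. The parameter $\theta^\star$ is an iterate whose biases are shifted by an explicit formula, and the shift is never fed back into training.

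The proof cannot show that staleness is small, because the state and its forward derivatives may be wrong by a fixed amount. It rests on three other facts. First, the stale part of a slow unit is nearly constant in time, so it acts like a change of the biases. Second, an adjoint identity shows that the leading error caused by stale derivatives is proportional to the gradient of $L$ in the biases. It is therefore a relative error, and it vanishes at stationary points. Third, the disturbance produced when a slow unit relaxes is controlled by an energy estimate that holds uniformly over all time scales.

The closest antecedent of this argument is in control theory. Bianchi and D\"orfler \cite{BD1,BD2} prove stability of feedback optimization without time-scale separation, using composite Lyapunov functions and small-gain theorems. Their plant is deterministic and their controller is given the steady-state sensitivity. Here the data are random, the sensitivity is itself stale, and the time scales are trained. That suitable normalization and parametrization keep forward derivatives bounded as memory grows was observed by Zucchet and Orvieto \cite{ZO}.

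Like \cite{LSS}, we keep the weights bounded, require small weights in densely connected networks, and prove stationarity rather than global optimality. Our almost sure statement covers learning rates $t^{-\gamma}$ with $1/2<\gamma<1$, but not every Robbins--Monro sequence.

Section \ref{S:model} gives the model and the main results. Section \ref{S:fixed} constructs the stationary network, with estimates that are uniform in the memory, and Section \ref{S:adjoint} studies its adjoint. Section \ref{S:block} compares RTRL with a stationary network over one block of steps, and Section \ref{S:conv} proves convergence. Section \ref{S:ex} contains the counterexamples and a comparison with TBPTT. Appendix \ref{S:var} proves a variance inequality.

\section{Model Architecture, Assumptions and Main Results}\label{S:model}

We write $|\cdot|$ for the Euclidean norm and the associated operator norm. Gradients are row vectors, and are transposed without comment when added to parameters.

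\subsection{Data sequence}

The input $X_t$ and the target $Y_t$ are functions of a Markov chain $U_t$, which need not be observed.

\begin{assumption}\label{as:data}
The chain $(U_t)$ is time-homogeneous, takes values in a Polish space with metric $\rho\le1$, and has an invariant law. There are numbers $1\ge r_0\ge r_1\ge\cdots$ and an integer $\tau\ge\max(1,\sum_kr_k)$ such that copies of the chain started from any two points can be coupled, measurably in those points, with $\E\rho(U_k,U'_k)\le r_k$ for all $k$.
\end{assumption}

The law of $U_0$ is arbitrary. The Wasserstein-contractive chains of \cite{LSS} satisfy the assumption with geometric $r_k$. So does every irreducible aperiodic finite chain, with the discrete metric and $\tau$ of the order of its mixing time. We write $(U^\circ_t)_{t\in\Z}$ for the stationary two-sided chain.

\subsection{Gated recurrent network}

The parameter is $\theta=(w,b)\in\R^{d_\theta}$, where $b$ is the vector of biases. The state $s\in[-1,1]^N$ enters the gates, the candidates and the loss through the pre-activations $a=b+\sum_is^iW_i(w)$. Here $W_i(w)$ is the vector of outgoing weights of unit $i$. We collect $(w,a)$ in
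\[
p=\Phi(\theta,s):=\theta+\sum_{i=1}^Ns^iA_i(\theta),\qquad A_i(\theta)=(0,W_i(w)).
\]
Since $A_i$ depends only on $w$ and moves only $b$,
\begin{equation}\label{eq:shift}
\Phi(\Phi(\theta,v),s)=\Phi(\theta,v+s).
\end{equation}
The network is \eqref{eq:intro} with $z^i_t=z^i(p_t,U_t)$, $g^i_t=g^i(p_t,U_t)$ and $p_t=\Phi(\theta,S_t)$. Its loss at time $t$ is $\ell_t=\ell(p_t,U_t)$. Gradients of $z^i$, $g^i$ and $\ell$ are taken in $p$.

\begin{assumption}\label{as:net}
There are constants $C_0$, $R\ge1$, $K_i\ge1$ and $\beta_i>0$ with the following properties.
\begin{enumerate}
\item We have $0<z^i\le1$, $|g^i|\le1$ and $\ell\ge0$. The loss is continuous, $\ell(0,\cdot)$ is bounded, and $|\nabla\ell|\le C_0$. The functions $\log z^i$, $g^i$, $\nabla\log z^i$, $\nabla g^i$ and $\nabla\ell$ are $C_0$-Lipschitz in $(p,u)$, and $\nabla W_i$ is $C_0$-Lipschitz.
\item We have $|\nabla\log z^i|,|\nabla g^i|\le K_i$ and $|W_i|,|\nabla W_i|\le\beta_i$.
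\item Let $\eps_i(\theta)$ be the supremum of $z^i(\Phi(\theta,s),u)$ over all $s\in[-3,3]^N$ and all $u$. The infimum over the same set is at least $\eps_i(\theta)/R$.
\end{enumerate}
\end{assumption}

We call $N,d_\theta,C_0,R,K_i,\beta_i$ the \emph{structural constants}. The \emph{gain} and the \emph{memory} of the network are
\[
\kappa=\sum_{i=1}^N\beta_iK_i,\qquad \cM(\theta)=\max_i\frac1{\eps_i(\theta)}.
\]
The structural constants place no upper bound on $\cM$.

\begin{example}
Let $\sigma$ be the sigmoid and let $X$ and $Y$ be bounded Lipschitz functions of $U$. Take
\[
z^i=\sigma\bigl(\langle V_i^z,X\rangle+a^{z,i}\bigr),\qquad g^i=\tanh\bigl(\langle V_i^g,X\rangle+a^{g,i}\bigr),
\]
and let $\ell$ be the cross-entropy or Huber loss of output pre-activations $a^{\rm out}$ against $Y$. As in \cite{LSS}, each weight is a function of a free parameter that is bounded together with its first two derivatives. Assumption \ref{as:net} holds because $\log\sigma$ has bounded first and second derivatives. The memory grows like $e^{|b^{z,i}|}$ as a gate bias $b^{z,i}$ tends to $-\infty$.

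With dense $W$ this is a gated recurrent unit without reset gate. With block-triangular $W$ it is a stack of layers of minGRU type \cite{Feng}. Replacing the gate by $z^i\equiv1$ gives an Elman network with biases. The choice $z^i\equiv\Delta$ gives the Euler scheme of a continuous-time RNN, with structural constants independent of the step $\Delta$.
\end{example}

\subsection{The online algorithm and its convergence}

Fix $\theta_0$, $S_0\in[-1,1]^N$, row vectors $\tS^i_0$ with $|\tS^i_0|\le6K_i$ (usually zero), and learning rates $1\ge\alpha_0\ge\alpha_1\ge\dots>0$. RTRL runs \eqref{eq:intro} with $p_t=\Phi(\theta_t,S_t)$, together with the chain rule equations
\begin{equation}\label{eq:rtrl}
\begin{aligned}
\Pi_t&=I+\sum_iS^i_t\nabla A_i(\theta_t)+\sum_iA_i(\theta_t)\tS^i_t,
&\qquad\Gamma^i_t&=\nabla g^i_t+(g^i_t-S^i_t)\nabla\log z^i_t,\\
\tS^i_{t+1}&=(1-z^i_t)\tS^i_t+z^i_t\,\Gamma^i_t\Pi_t,
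&G_t&=\nabla\ell_t\,\Pi_t,\\
\theta_{t+1}&=\theta_t-\alpha_tG_t.
\end{aligned}
\end{equation}
The objective is $L(\theta)=\E\,\ell(\Phi(\theta,S^\circ_0),U^\circ_0)$, where $S^\circ$ is the stationary state of the network with parameter $\theta$ (Proposition \ref{prop:stat}).

Given $h>0$, divide time into blocks by $t_0=0$ and $t_{j+1}=t_j+\lceil h/\alpha_{t_j}\rceil$. The \emph{corrected iterate} of block $j$ is
\begin{equation}\label{eq:readout}
\theta^\star_j=\Phi(\theta_{t_j},v_j),\qquad v^i_j=\frac{S^i_{t_j}-S^i_{t_{j+1}}}{\sum_{t_j\le t<t_{j+1}}z^i_t}\in[-2,2].
\end{equation}
It has the same weights as $\theta_{t_j}$. The number $v^i_j$ estimates how far unit $i$ still has to relax, and \eqref{eq:readout} transfers this amount to the biases. Finally, put
\[
\cB_T=\sum_{t<T}\Bigl(\tau\alpha_t^2+\frac{(\alpha_t-\alpha_{t+1})^2}{\alpha_t^3}\Bigr).
\]

\begin{theorem}\label{thm:main}
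There is $\kappa_0>0$, depending only on $R$, with the following property. Suppose that Assumptions \ref{as:data} and \ref{as:net} hold and that $\kappa\le\kappa_0$. Then there is $h_0>0$, depending only on the structural constants, such that for every $h\in(0,h_0]$ and $J\ge1$,
\begin{equation}\label{eq:main}
\sum_{j<J}\E\Bigl[|\nabla L(\theta^\star_j)|^2+\frac{|\nabla L(\theta_{t_j})|^2}{(1+\alpha_{t_j}\cM(\theta_{t_j}))^2}\Bigr]\le C_h\bigl(1+L(\theta_0)+\cB_{t_J}\bigr).
\end{equation}
The constant $C_h$ depends only on $h$ and the structural constants. If $\cB_\infty<\infty$, then the following hold almost surely.
\begin{enumerate}
\item[(a)] $\nabla L(\theta_j^\star)\to0$, and $L(\theta^\star_j)$ converges to a finite limit $L_\infty$.
\item[(b)] $\nabla L(\theta_t)\to0$ on the event that $\sup_t\alpha_t\cM(\theta_t)<\infty$.
\item[(c)] If $\ell(p,\cdot)$ is $C_0$-Lipschitz for every $p$, the loss incurred online satisfies $T^{-1}\sum_{t<T}\ell_t\to L_\infty$.
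\end{enumerate}
\end{theorem}

To obtain \eqref{eq:rate}, take $h\le1/2$, $T\ge\tau/h^2$ and $\alpha_t\equiv(\tau T)^{-1/2}$. Then $\cB_T=1$, and at least $\sqrt{T/\tau}/(4h)$ blocks are completed by time $T$. Let $\theta^\star$ be the corrected iterate of one of them, chosen uniformly at random. For $\alpha_t=\alpha_0(t+1)^{-\gamma}$, we have $\cB_\infty<\infty$ whenever $1/2<\gamma<1$.

For deep stacks, the gain condition can be met through the learning rates alone. Call the network \emph{layered} if its units are split into layers $1,\dots,l_0$ and its biases into groups $1,\dots,l_0+1$ in the following way. For a unit $i$ of layer $l$, the functions $z^i$ and $g^i$ do not depend on the pre-activations of groups above $l$, and $W_i$ vanishes in groups $1,\dots,l$.

\begin{corollary}\label{cor:deep}
Let a layered network satisfy Assumptions \ref{as:data} and \ref{as:net} with arbitrary gain $\kappa$, and let $\mu\ge\max(1,\kappa/\kappa_0)$. Run RTRL from $\tS_0=0$, using the learning rate $\mu^{2l}\alpha_t$ for the biases of group $l$. Then all conclusions of Theorem \ref{thm:main} hold, with $h_0$ and $C_h$ depending also on $\mu$.
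\end{corollary}

\begin{theorem}\label{thm:nec}
The following hold already for constant data.
\begin{enumerate}
\item[(i)] \emph{The biases must be trained.} Let $\alpha_t=\alpha_0(t+1)^{-\gamma}$, with any $\alpha_0\in(0,1]$ and $\gamma\in[0,1)$. There is a one-unit network satisfying the hypotheses of Theorem \ref{thm:main} on which RTRL fails if $b$ is held at zero. For some initial condition, $\limsup_t|\nabla_wL(\theta_t)|>0$, and $\ell_t$ converges to a number that is not a critical value of $L(\cdot,0)$.
\item[(ii)] \emph{The gain condition cannot be dropped.} There is a two-unit network with gates $z^i\equiv\eps$ and structural constants independent of $\eps$, for which no choice of $h$ and $C_h$ makes \eqref{eq:main} hold for all $\eps$ and all constant learning rates.
\item[(iii)] \emph{The correction cannot be dropped.} For the learning rates in (i), there is a network satisfying the hypotheses of Theorem \ref{thm:main}, and an initial condition, for which $\nabla L(\theta_t)$ does not tend to zero.
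\end{enumerate}
\end{theorem}

\paragraph{Constants.} In Sections \ref{S:fixed}--\ref{S:conv}, $c$ denotes a constant that depends only on $R$. A constant $C$ may depend on all the structural constants, and $C_h$ may also depend on $h$. None depends on $\tau$, $\theta$, the $\eps_i$ or the learning rates. Only finitely many constants occur. We first choose $\kappa_0\le1/(7R)$ so small that $c\kappa_0\le1/4$ for each $c$. We then choose $h_0\le1/2$ so small that $Ch_0\le\kappa$ for each $C$.

\section{Fixed Point Analysis, Uniformly in the Memory}\label{S:fixed}

\subsection{Elementary bounds}

\begin{lemma}\label{lem:basic}
Along \eqref{eq:rtrl}, with any sequence of parameters,
\[
|\Gamma^i_t|\le3K_i,\qquad|\Pi_t|\le2,\qquad|\tS^i_t|\le6K_i,\qquad|G_t|\le2C_0.
\]
Moreover, $\log\eps_i(\theta)$ is $2K_i$-Lipschitz.
\end{lemma}

\begin{proof}
The first bound follows from $|g^i-S^i|\le2$. If $|\tS^i_t|\le6K_i$ for all $i$, then $|\Pi_t|\le1+7\kappa\le2$. Hence $\tS^i_{t+1}$ is a convex combination of two vectors of norm at most $6K_i$, and the bounds follow by induction. For the last claim, $|\nabla_\theta\Phi(\theta,s)|\le1+3\kappa\le2$ when $s\in[-3,3]^N$.
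\end{proof}

Consider two trajectories, possibly with different parameters and data, and mark the second with $\circ$. Then
\begin{equation}\label{eq:step}
\begin{aligned}
S^i_{t+1}-S^{\circ i}_{t+1}&=(1-z^{\circ i}_t)(S^i_t-S^{\circ i}_t)+e^i_t,\\
|e^i_t|&\le3\max(z^i_t,z^{\circ i}_t)\bigl(K_i|p_t-p^\circ_t|+C_0\rho(U_t,U_t^\circ)\bigr).
\end{aligned}
\end{equation}
Indeed, $e^i_t=z^i_t(g^i_t-S^i_t)-z^{\circ i}_t(g^{\circ i}_t-S^i_t)$, and $|z-z^\circ|\le\max(z,z^\circ)|\log z-\log z^\circ|$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $\eps_i\in(0,1]$. Let $(B_i,B'_i)$ equal $(3K_i,\beta_i)$ for all $i$, or $(\beta_i,3K_i)$ for all $i$. Put $E=\operatorname{diag}(\eps_i)$ and $M=I-E/R+EBB'^\top$. Then $M^k\to0$. If bounded nonnegative sequences indexed by $\Z$ satisfy
\[
x^i_{t+1}\le\Bigl(1-\frac{\eps_i}R\Bigr)x^i_t+\eps_i\Bigl(B_i\sum_jB'_jx^j_t+f_t\Bigr),
\]
then $x^i_t\le\sum_{k\ge1}\lambda^i_kf_{t-k}$, where $\lambda_k=M^{k-1}E\mathbf 1$ satisfies
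\[
\sum_k\lambda^i_k\le C,\qquad \max_k\lambda^i_k\le C\eps_i.
\]
\end{lemma}

\begin{proof}
Since $RB'^\top B=3R\kappa\le1/2$, the equation $(I/R-BB'^\top)v=\mathbf1$ has a positive solution $v$, which does not depend on $E$. The matrix $M$ is nonnegative and $Mv=v-E\mathbf1<v$. Hence $M^k\to0$ and $\sum_{k\ge1}\lambda_k=v$. Iterating the hypothesis gives the bound on $x_t$. Finally, $\lambda^i_{k+1}\le\lambda^i_k+\eps_iB_iB'^\top\lambda_k$, so $\lambda^i_k\le\eps_i(1+B_iB'^\top v)$.
\end{proof}

\subsection{The stationary network}

\begin{definition}
A process $\xi_t=\xi((U^\circ_{t+k})_{k\in\Z})$ is \emph{regular} if $|\xi|\le C$ and
\[
|\xi(u)-\xi(u')|\le\sum_k\lambda_k\,\rho(u_k,u'_k),\qquad\text{with }\sum_k\lambda_k\le C.
\]
It is \emph{$\eps$-slow} if in addition $\max_k\lambda_k\le C\eps$.
\end{definition}

Sums, products and bounded Lipschitz functions of regular processes are regular. The weights of $\sum_{t<m}\xi_t$ are at most $C$ and have sum at most $Cm$. Lemma \ref{lem:var} therefore gives
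\begin{equation}\label{eq:var}
\E\Bigl|\sum_{t=0}^{m-1}(\xi_t-\E\xi_t)\Bigr|^2\le C\tau m\ \text{ if $\xi$ is regular},\qquad
\Var\xi_t\le C\tau\eps\ \text{ if $\xi$ is $\eps$-slow}.
\end{equation}

We say that numbers $\eps_i\in(0,1]$ are \emph{admissible} for $\theta$ if $\eps_i/R\le z^i(\Phi(\theta,s),u)\le\eps_i$ for all $s\in[-1,1]^N$ and all $u$. By \eqref{eq:shift}, the numbers $\eps_i(\theta)$ are admissible for $\Phi(\theta,v)$ whenever $v\in[-2,2]^N$.

\begin{proposition}\label{prop:stat}
Fix $\theta$ and admissible $\eps_i$. Start the network and its forward derivatives from zero at time $-T$, and drive them by $U^\circ$. As $T\to\infty$ they converge to stationary processes $S^\circ_t$ and $\tS^\circ_t=\nabla_\theta S_t^\circ$. The process $S^{\circ i}$ is $\eps_i$-slow, and its mean $\bar S^i(\theta)$ is $6K_i$-Lipschitz. Moreover, $\nabla L(\theta)=\E G^\circ_t$, and $\nabla L$ is bounded by $2C_0$ and is $C$-Lipschitz.
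\end{proposition}

\begin{proof}
For two trajectories with the same parameter, $|p_t-p_t^\circ|\le\sum_j\beta_j|S^j_t-S^{\circ j}_t|$. By \eqref{eq:step}, their differences satisfy the hypothesis of Lemma \ref{lem:comp} with $f_t=C\rho(U_t,U^\circ_t)$. For equal data and different starting times, $M^k\to0$ gives convergence. For different data, the lemma shows that $S^{\circ i}$ is $\eps_i$-slow.

For finite $T$, $\tS^i_t$ is the exact derivative of $S^i_t$. Thus $S^i_t$ is $6K_i$-Lipschitz in $\theta$ by Lemma \ref{lem:basic}. Now let $|\theta-\theta'|\le1$. The corresponding gates differ by at most $C\eps_i|\theta-\theta'|$. The norms of the differences between the forward derivatives therefore satisfy the hypothesis of Lemma \ref{lem:comp} with $f_t=C|\theta-\theta'|$. So $\tS^i_t$ is $C$-Lipschitz in $\theta$, uniformly in $T$. By the Arzel\`a--Ascoli theorem it converges to the derivative of the limit.

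It follows that $G^\circ_t$ is the gradient of $\theta\mapsto\ell(\Phi(\theta,S^\circ_t),U^\circ_t)$. It is bounded by $2C_0$ and is $C$-Lipschitz in $\theta$. Taking expectations completes the proof.
\end{proof}

In particular, $z_t^{\circ i}/\eps_i$, $g_t^{\circ i}$, $\Gamma_t^{\circ i}$ and $\nabla\ell^\circ_t$ are regular.

\section{Adjoint Equation}\label{S:adjoint}

The analysis in \cite{LSS} solves a Poisson equation for the joint chain of data, states and derivatives, and its bounds deteriorate as the memory grows. We use the stationary adjoint instead.

Fix $\theta$ and admissible $\eps_i$, and write $A_i^\circ=A_i(\theta)$ and $\nabla A_i^\circ=\nabla A_i(\theta)$. Consider scalars $\Lambda_t^i$ and row vectors $F_t$ that satisfy
\begin{equation}\label{eq:adj}
\Lambda^i_t=(1-z^{\circ i}_t)\Lambda^i_{t+1}+F_tA^\circ_i,\qquad
F_t=\nabla\ell^\circ_t+\sum_j\Lambda^j_{t+1}z^{\circ j}_t\Gamma^{\circ j}_t,
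\end{equation}
and put $P^i_t=\eps_i\Lambda^i_t$.

\begin{lemma}
Equation \eqref{eq:adj} has a stationary solution for which $P^i$ is $\eps_i$-slow and $F$ is regular.
\end{lemma}

\begin{proof}
Solve backwards from $\Lambda_T=0$. We have
\[
|P^i_t|\le\Bigl(1-\frac{\eps_i}R\Bigr)|P^i_{t+1}|+\eps_i\beta_i\Bigl(C_0+\sum_j3K_j|P^j_{t+1}|\Bigr).
\]
Lemma \ref{lem:comp}, with time reversed, gives $|P^i_t|\le C$. Solutions with different terminal times differ by a solution of the homogeneous equation, so they converge as $T\to\infty$.

For two data sequences $u$ and $u'$, the differences of the $P^i$ satisfy the time-reversed hypothesis of Lemma \ref{lem:comp} with
\[
f_t=C\bigl(\rho(u_t,u'_t)+|S^\circ_t(u)-S^\circ_t(u')|\bigr).
\]
The weights of $P^i$ are thus a convolution of the reversed sequence $\lambda^i$ with a sequence of sum at most $C$. This preserves both bounds on $\lambda^i$. Finally, $F$ is a sum of products of regular processes.
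\end{proof}

The next identity holds for every trajectory of \eqref{eq:rtrl}, however stale its derivatives are.

\begin{lemma}[Adjoint identity]\label{lem:id}
Let $Q_t=\Pi_t-\sum_iA^\circ_i\tS^i_t$ and $H_t=\sum_i\Lambda^i_t\tS^i_t$. Then
\begin{equation}\label{eq:id}
G_t=F_tQ_t+(H_t-H_{t+1})+\mathcal R_t,
\end{equation}
where
\[
\mathcal R_t=(\nabla\ell_t-\nabla\ell^\circ_t)\Pi_t+\sum_i\Lambda^i_{t+1}\Bigl[(z^{\circ i}_t-z^i_t)\tS^i_t+(z^i_t\Gamma^i_t-z^{\circ i}_t\Gamma^{\circ i}_t)\Pi_t\Bigr].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rtrl} and the first equation in \eqref{eq:adj},
\[
H_{t+1}-H_t=\sum_i\Lambda^i_{t+1}\bigl[(z^{\circ i}_t-z^i_t)\tS^i_t+z^i_t\Gamma^i_t\Pi_t\bigr]-F_t(\Pi_t-Q_t).
\]
Substitute the second equation of \eqref{eq:adj} in the term $F_t\Pi_t$, and add $G_t=\nabla\ell_t\Pi_t$ to both sides.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $Q^\circ_t=I+\sum_iS^{\circ i}_t\nabla A^\circ_i$. Then
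\[
\E[F_tQ^\circ_t]=\nabla L(\theta),\qquad
|\E[F_t]\nabla A^\circ_i|\le\beta_i|\nabla L(\theta)|,\qquad
|\E P^i_t|\le R\beta_i|\nabla L(\theta)|+C\sqrt{\tau\eps_i}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:id} to the stationary trajectory itself. Then $\mathcal R_t=0$, and $H_t$ is bounded and stationary. Taking expectations gives the first claim.

If $v$ has zero $w$-component, then $Q_t^\circ v=v$, so $\E[F_t]v=\nabla L(\theta)v$. This applies to $A_i^\circ$ and to the columns of $\nabla A^\circ_i$, and proves the second claim.

Taking expectations in \eqref{eq:adj} now gives $\E[(z^{\circ i}_t/\eps_i)P^i_{t+1}]=\nabla L(\theta)A^\circ_i$. Since $z^{\circ i}_t/\eps_i\in[1/R,1]$,
\[
R^{-1}|\E P^i_{t+1}|\le\beta_i|\nabla L(\theta)|+(\Var P^i_{t+1})^{1/2}.
\]
The third claim follows from \eqref{eq:var}.
\end{proof}

\section{A-priori Bounds on One Block}\label{S:block}

Fix a block $j$ and relabel its times as $0,\dots,n$. Write $\alpha$ for the learning rate at its start, so that $n=\lceil h/\alpha\rceil$. Let $\E_j$ denote conditional expectation given the data up to the start of the block, and let $\avg$ denote the average over $0\le t<n$. Put
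\[
\eps_i=\eps_i(\theta_0),\qquad k_i=h\eps_i/\alpha.
\]
Roughly, $k_i$ is the number of times that unit $i$ forgets during the block. It can take any value in $(0,\infty)$.

Define the \emph{effective parameter} $\hth$ and the \emph{lags} $d^i$ by
\begin{equation}\label{eq:hat}
\hth=\theta_0+\sum_iA_i(\theta_0)\frac{d^i}{1+k_i},\qquad d^i=S^i_0-\bar S^i(\hth)\in[-2,2].
\end{equation}
The right side of the first equation is a $6\kappa$-contraction in $\hth$, so there is a unique solution. The $\eps_i$ are admissible for $\hth$. Set
\[
\bar G=\nabla L(\hth),\qquad y_i=\frac{k_i|d^i|}{(1+k_i)^2},\qquad y=\sum_i\beta_iy_i,\qquad\cE=h|\bar G|+y.
\]
The quantity $y_i$ measures the disturbance caused by the lag. A very slow unit hardly moves during the block, and a very fast unit loses its lag almost at once. In both cases $y_i$ is small.

Let $b_j=\cB_{t_{j+1}}-\cB_{t_j}$. The symbol $\nu$ denotes a nonnegative random variable, possibly different at each occurrence, with
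\[
\E_j\nu^2\le C_hb_j.
\]
Averages of such variables are of the same kind. One example is $\zeta=1-\alpha_n/\alpha$. Indeed, $\zeta\le\sum_{t<n}(\alpha_t-\alpha_{t+1})/\alpha_t$ and $\sum_{t<n}\alpha_t\le2$, so $\zeta^2\le2b_j$ by the Cauchy--Schwarz inequality.

Call the block \emph{exceptional} if $\alpha>h$ or $\zeta>1/2$. Then $b_j\ge\min(h^2,1/8)$, so every variable bounded by $C$ is a $\nu$. For the rest of this section, assume that the block is not exceptional. Then
\[
h\le n\alpha\le2h,\qquad k_i\le n\eps_i\le2k_i,\qquad \tau/n\le\tau\alpha/h\le4b_j/h^2.
\]
By Lemma \ref{lem:basic}, $|\theta_t-\theta_0|\le4C_0h$ for $t\le n$. By the choice of $h_0$, it follows that $\eps_i/2\le\eps_i(\theta_t)\le2\eps_i$.

On an extended probability space, draw $(U^\circ_t)_{t\le0}$ independently of the past, and couple the futures of $U$ and $U^\circ$ by Assumption \ref{as:data}. Conditionally on the past, $U^\circ$ is a stationary chain. Write $\rho_t=\rho(U_t,U_t^\circ)$. Then $\E_j(\avg\rho_t)^2\le\tau/n$, so $\avg\rho_t$ is a $\nu$.

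From now on, quantities marked with $\circ$, as well as $\Lambda$, $P$ and $F$, belong to the stationary network with parameter $\hth$ driven by $U^\circ$. Note that $A^\circ_i=A_i(\theta_0)$. Since $\tau\eps_i=k_i\tau\alpha/h$, inequality \eqref{eq:var} and Lemma \ref{lem:mean} give, for each $t$,
\begin{equation}\label{eq:fluct}
|S^{\circ i}_t-\bar S^i(\hth)|\le\sqrt{k_i}\,\nu,\qquad|P^i_t|\le R\beta_i|\bar G|+\sqrt{k_i}\,\nu.
\end{equation}
Also by \eqref{eq:var}, $n^{-1}|\sum_{t<m}\xi_t|$ is a $\nu$ for every centred regular process $\xi$ and every $m\le n$.

\subsection{The running network is close to a stationary one}

Put
\[
\omega=\avg|\theta_t-\theta_0|,\quad D=\avg|p_t-p^\circ_t|,\quad
\delta^i_t=S^i_t-S^{\circ i}_t-\frac{d^i}{1+k_i},\quad\pi^i_t=\prod_{s=0}^{t-1}(1-z^{\circ i}_s).
\]

\begin{lemma}\label{lem:state}
We have $D\le c(\omega+y)+\nu$, and
\begin{align}
\avg|\delta^i_t|&\le c(y_i+K_iD)+\nu,\label{eq:delta}\\
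|S^i_n-\bar S^i(\hth)-\pi^i_nd^i|&\le(1+k_i)(cK_iD+\nu).\label{eq:end}
\end{align}
\end{lemma}

\begin{proof}
Iterating \eqref{eq:step} gives
\[
S^i_t-S^{\circ i}_t=\pi^i_td^i+\pi^i_t\bigl(\bar S^i(\hth)-S^{\circ i}_0\bigr)+f^i_t,
\]
where
\[
|f^i_t|\le\sum_{s<t}\eps_i\Bigl(1-\frac{\eps_i}R\Bigr)^{t-1-s}\bigl(6K_i|p_s-p_s^\circ|+C\rho_s\bigr).
\]
Hence $\avg|f^i_t|\le cK_iD+\nu$ and $|f^i_n|\le k_i(cK_iD+\nu)$. The second bound and \eqref{eq:fluct} prove \eqref{eq:end}.

Next, $\avg\pi^i_t\le\min(1,R/k_i)\le2R/(1+k_i)$, and
\[
\avg\Bigl|\pi^i_t-\frac1{1+k_i}\Bigr|\le\frac{ck_i}{(1+k_i)^2}.
\]
For $k_i\le1$ this holds because both terms are within $2k_i$ of $1$. For $k_i\ge1$ it holds because both have average at most $R/k_i$. Together with \eqref{eq:fluct}, these bounds prove \eqref{eq:delta}.

Finally, \eqref{eq:hat} gives
\[
p_t-p^\circ_t=\theta_t-\theta_0+\sum_iS^i_t\bigl(A_i(\theta_t)-A_i^\circ\bigr)+\sum_iA^\circ_i\delta^i_t.
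\]
So $D\le2\omega+cy+c\kappa D+\nu$, and the term $c\kappa D$ can be absorbed into the left side.
\end{proof}

\subsection{Stale derivatives give a descent direction}

\begin{lemma}\label{lem:grad}
We have $\omega+D\le c\cE+\nu$ and $|\theta_n-\theta_0+n\alpha\bar G|\le c\kappa\cE+\nu$.
\end{lemma}

\begin{proof}
We first show that, for each $m\le n$,
\begin{equation}\label{eq:sum}
\frac1n\Bigl|\sum_{t<m}(G_t-\bar G)\Bigr|\le c\kappa|\bar G|+C(\omega+y)+\nu.
\end{equation}
By Lemma \ref{lem:state} and $y_i\le y/\beta_i$, both $D$ and $\avg|\delta^i_t|$ are at most $C(\omega+y)+\nu$. We take the three terms of \eqref{eq:id} in turn.

\emph{The term $F_tQ_t$.} We have
\[
\Bigl|Q_t-Q^\circ_t-\sum_i\frac{d^i}{1+k_i}\nabla A^\circ_i\Bigr|\le C|\theta_t-\theta_0|+C\sum_i|\delta^i_t|.
\]
The processes $F_tQ^\circ_t$ and $F_t\nabla A_i^\circ$ are regular, so replacing them by their means costs a $\nu$. By Lemma \ref{lem:mean}, the first has mean $\bar G$, and the means of the others contribute at most $2\kappa|\bar G|$.

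\emph{The term $\mathcal R_t$.} Apart from its dependence on $p_t$, the vector $\Gamma^i_t$ depends on the state only through $-S^i_t\nabla\log z^i_t$. Hence the $i$th bracket in $\mathcal R_t$ has norm at most
\[
C\eps_i(|p_t-p^\circ_t|+\rho_t)+2K_i\eps_i|S^i_t-S^{\circ i}_t|.
\]
Since $|P^i_t|\le C$ and $|S^i_t-S^{\circ i}_t|\le|\delta^i_t|+2/(1+k_i)$,
\[
|\mathcal R_t|\le C\Bigl(|p_t-p^\circ_t|+\rho_t+\sum_i|\delta^i_t|\Bigr)+\sum_i\frac{4K_i|P^i_{t+1}|}{1+k_i}.
\]
By \eqref{eq:fluct}, the last sum is at most $4R\kappa|\bar G|+\nu$.

\emph{The boundary term $(H_0-H_m)/n$.} If $k_i\ge1$, unit $i$ contributes at most $6K_i(|P^i_0|+|P^i_m|)/k_i$. If $k_i<1$, write
\[
\Lambda^i_m\tS^i_m-\Lambda^i_0\tS^i_0=\Lambda^i_m(\tS^i_m-\tS^i_0)+(\Lambda^i_m-\Lambda^i_0)\tS^i_0.
\]
Here $|\tS^i_m-\tS^i_0|\le24K_in\eps_i$, so the first product contributes at most $24K_i|P^i_m|$. The increments
\[
\Lambda^i_{t+1}-\Lambda^i_t=(z^{\circ i}_t/\eps_i)P^i_{t+1}-F_tA^\circ_i
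\]
form a centred regular process, so the second product contributes a $\nu$. In both cases, \eqref{eq:fluct} bounds the contribution of unit $i$ by $c\beta_iK_i|\bar G|+\nu$. This proves \eqref{eq:sum}.

Replacing $\alpha_t$ by $\alpha$ in $\theta_m-\theta_0=-\sum_{t<m}\alpha_tG_t$ costs at most $C\zeta$, which is a $\nu$. Multiply \eqref{eq:sum} by $n\alpha\le2h$ and use $Ch\le\kappa$ to obtain
\[
|\theta_m-\theta_0+m\alpha\bar G|\le c\kappa(\cE+\omega)+\nu.
\]
Averaging over $m<n$ and absorbing $c\kappa\omega$ gives $\omega\le c\cE+\nu$. Lemma \ref{lem:state} then bounds $D$, and the case $m=n$ gives the last claim.
\end{proof}

\subsection{Evolution of the effective parameter}

A prime denotes the corresponding quantity for the next block.

\begin{lemma}\label{lem:move}
We have $|\hth'-\hth|\le c\cE+\nu$ and
\begin{equation}\label{eq:move}
|\hth'-\hth+n\alpha\bar G|\le c\kappa h|\bar G|+cy+\nu.
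\end{equation}
There are also nonnegative variables $\eta_i\le cK_i\cE+\nu$ such that
\begin{equation}\label{eq:lag}
|d'^i|\le e^{-k_i/R}|d^i|+(1+k_i)\eta_i,\qquad|\log(k'_i/k_i)|\le\min(\eta_i,\log4).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=|\hth'-\hth|$. Lemma \ref{lem:grad} gives $|\theta_n-\theta_0|\le c\cE+\nu$. Both $\eps_i$ and $\alpha$ change by a factor of at most $2$ over the block, and
\[
|\log(k_i'/k_i)|\le2K_i|\theta_n-\theta_0|+2\zeta\le cK_i\cE+\nu.
\]
By \eqref{eq:end} and the Lipschitz bound on $\bar S^i$,
\begin{equation}\label{eq:dprime}
|d'^i-\pi^i_nd^i|\le(1+k_i)\bigl(cK_i(\cE+\Delta)+\nu\bigr).
\end{equation}
Also, $1-\pi^i_n\le\min(1,2k_i)\le3k_i/(1+k_i)$. Therefore
\[
\Bigl|\frac{d'^i}{1+k'_i}-\frac{d^i}{1+k_i}\Bigr|
\le2\Bigl|\log\frac{k_i'}{k_i}\Bigr|+\frac{|d'^i-\pi^i_nd^i|}{1+k_i}+3y_i
\le cK_i(\cE+\Delta)+3y_i+\nu.
\]
Subtract \eqref{eq:hat} for the two blocks and use $|A_i(\theta_n)-A_i(\theta_0)|\le\beta_i|\theta_n-\theta_0|$. This gives
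\[
|\hth'-\hth-(\theta_n-\theta_0)|\le c\kappa(\cE+\Delta)+3y+\nu.
\]
Absorbing $c\kappa\Delta$ yields $\Delta\le c\cE+\nu$, and then Lemma \ref{lem:grad} yields \eqref{eq:move}. Finally, \eqref{eq:lag} follows from \eqref{eq:dprime} and $\pi^i_n\le e^{-k_i/R}$.
\end{proof}

\begin{lemma}\label{lem:read}
We have $|\theta^\star_j-\hth|\le C\cE+\nu$. Under the extra hypothesis of Theorem \ref{thm:main}(c), we also have $|\avg\ell_t-L(\hth)|\le C\cE+\nu$.
\end{lemma}

\begin{proof}
By \eqref{eq:intro} and \eqref{eq:readout},
\[
v^i_j-\frac{d^i}{1+k_i}=\frac{\avg\bigl[(z^i_t/\eps_i)(S^{\circ i}_t-g^i_t+\delta^i_t)\bigr]}{\avg[z^i_t/\eps_i]}.
\]
The denominator is at least $1/(2R)$. The numerator differs from $\avg[(z^{\circ i}_t/\eps_i)(S^{\circ i}_t-g^{\circ i}_t)]$ by at most $CD+2\avg|\delta^i_t|+\nu\le C\cE+\nu$. The process in this last average is regular. It equals $(S^{\circ i}_t-S^{\circ i}_{t+1})/\eps_i$, so it is centred, and its average is bounded by a $\nu$. This proves the first claim.

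For the second, $\avg|\ell_t-\ell^\circ_t|\le C_0D+\nu$, and $\ell_t^\circ-L(\hth)$ is centred and regular.
\end{proof}

Lemma \ref{lem:read} also holds on exceptional blocks, because its left sides are bounded by $C$.

\section{Convergence in Finite Time and as $t\to\infty$}\label{S:conv}

By \eqref{eq:move}, the effective parameter takes a gradient step with an error of order $y$. It remains to control $y$. We do so with the energy
\[
V=\sum_i\frac{\beta_i}{K_i}\,\psi(k_i)\,(d^i)^2,\qquad\psi(k)=\frac k{(1+k)^3}.
\]
Note that $0\le V\le2y\le C$.

\begin{lemma}\label{lem:energy}
On a block that is not exceptional, $V'-V\le-y^2/(2R\kappa)+c\kappa\cE^2+\nu^2$.
\end{lemma}

\begin{proof}
Fix $i$ and write $k,d,\eta$ for $k_i,d^i,\eta_i$. The weight $\psi$ satisfies
\[
\frac k{1+k}\psi(k)d^2=y_i^2,\qquad(1+k)\psi(k)|d|=y_i,\qquad(1+k)^2\psi(k)\le1.
\]
Moreover, $1-e^{-2k/R}\ge k/(R(1+k))$. Squaring the first inequality in \eqref{eq:lag} therefore gives
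\[
\psi(k)d'^2\le\psi(k)d^2-y_i^2/R+2y_i\eta+\eta^2.
\]
The function $\log\psi$ is $2$-Lipschitz in $\log k$. So the second inequality in \eqref{eq:lag} gives $\psi(k')\le(1+c\eta)\psi(k)$. Since $|d'|\le2$ and $\psi(k)|d'|\le y_i+\eta$,
\[
(\psi(k')-\psi(k))d'^2\le c\eta(y_i+\eta).
\]
Adding the two bounds and applying Young's inequality, we obtain
\[
\psi(k')d'^2-\psi(k)d^2\le-\frac{y_i^2}{2R}+cK_i^2\cE^2+\nu^2.
\]
Multiply by $\beta_i/K_i$ and sum over $i$. The claim follows because $y^2\le\kappa\sum_i(\beta_i/K_i)y_i^2$, by the Cauchy--Schwarz inequality.
\end{proof}

We now restore the block index and the original time labels. Put $\Psi_j=hL(\hth_j)+V_j\ge0$.

\begin{proposition}\label{prop:lyap}
For every block, $\E_j\Psi_{j+1}\le\Psi_j-\frac14\cE_j^2+C_hb_j$.
\end{proposition}

\begin{proof}
On an exceptional block, $\cE_j$ and $|\Psi_{j+1}-\Psi_j|$ are bounded by $C$, and the claim is immediate.

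On any other block, Proposition \ref{prop:stat} gives
\[
L(\hth')\le L(\hth)+\bar G(\hth'-\hth)+C|\hth'-\hth|^2.
\]
Put $x=h|\bar G|$. By Lemma \ref{lem:move}, together with $n\alpha\ge h$ and $Ch\le\kappa$,
\[
h\bigl(L(\hth')-L(\hth)\bigr)\le-x^2+x(c\kappa x+cy+\nu)+\kappa(c\cE+\nu)^2
\le-\Bigl(\frac34-c\kappa\Bigr)x^2+cy^2+\nu^2.
\]
Adding Lemma \ref{lem:energy} gives
\[
\Psi_{j+1}-\Psi_j\le-\Bigl(\frac34-c\kappa\Bigr)x^2-\frac{1-c\kappa}{2R\kappa}\,y^2+\nu^2.
\]
By the choice of $\kappa_0$, both coefficients are at least $1/2$. Since $\cE_j=x+y$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\Psi_0\le C(1+L(\theta_0))$. Summing Proposition \ref{prop:lyap} gives
\begin{equation}\label{eq:total}
\sum_{j<J}\E\cE_j^2\le C_h\bigl(1+L(\theta_0)+\cB_{t_J}\bigr).
\end{equation}
By Lemma \ref{lem:read} and the Lipschitz bound on $\nabla L$, we have $|\nabla L(\theta^\star_j)|\le C_h\cE_j+\nu$. By \eqref{eq:hat},
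\[
|\hth_j-\theta_{t_j}|\le\sum_i\beta_iy_i\Bigl(1+\frac1{k_i}\Bigr)\le\Bigl(1+\frac{\alpha_{t_j}\cM(\theta_{t_j})}h\Bigr)\cE_j.
\]
Hence $|\nabla L(\theta_{t_j})|\le C_h(1+\alpha_{t_j}\cM(\theta_{t_j}))\cE_j$. These two bounds and \eqref{eq:total} prove \eqref{eq:main}.

Now suppose that $\cB_\infty<\infty$.

(a) By \eqref{eq:main}, \eqref{eq:total} and Lemma \ref{lem:read}, the sequences $|\nabla L(\theta^\star_j)|$, $\cE_j$ and $|\theta_j^\star-\hth_j|$ are almost surely square summable. The process $\Psi_j+C_h\sum_{i\ge j}b_i$ is a nonnegative supermartingale, so $\Psi_j$ converges. Since $V_j\le2\cE_j\to0$, the sequences $L(\hth_j)$ and $L(\theta^\star_j)$ converge to the same finite limit.

(b) On the stated event, \eqref{eq:main} gives $\nabla L(\theta_{t_j})\to0$. Within a block, $|\theta_t-\theta_{t_j}|\le2C_0h$. Thus $\limsup_t|\nabla L(\theta_t)|\le Ch$. The iterates do not depend on $h$, so we may let $h\to0$ along a sequence.

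(c) By Lemma \ref{lem:read} and \eqref{eq:total}, the block averages of $\ell_t$ converge almost surely to $L_\infty$. Since $b_j\to0$, we have $\alpha_t\to0$ and $\alpha_{t_{j+1}}/\alpha_{t_j}\to1$. The ratio of consecutive block lengths therefore tends to $1$, and so does $t_{j+1}/t_j$. As $\ell_t\ge0$, the averages over $[0,T)$ also converge to $L_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:deep}]
Divide the biases and pre-activations of group $l$ by $\mu^l$. In the new coordinates, the algorithm is \eqref{eq:rtrl} with the single learning rate $\alpha_t$, and \eqref{eq:readout} defines the same corrected iterate. The constant $R$ is unchanged. For a unit of layer $l$, we may replace $K_i$ by $\mu^lK_i$ and $\beta_i$ by $\mu^{-l-1}\beta_i$. The new gain is $\kappa/\mu\le\kappa_0$, so Theorem \ref{thm:main} applies. Gradient norms in the original coordinates are no larger than in the new ones.
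\end{proof}

\section{Examples}\label{S:ex}

Sections \ref{S:lock}--\ref{S:corr} prove Theorem \ref{thm:nec}. Let $\chi$ be a smooth function with $|\chi|,|\chi'|\le1$, bounded second derivative, and $\chi(a)=a$ for $|a|\le1/2$. Let $\beta=\min(\kappa_0,1/4)$, with $\kappa_0$ taken for $R=1$.

\subsection{Without a trained bias, a gate can lock}\label{S:lock}

Take one unit with $z=\sigma(w_2)$, $g=\sin(\eta w_1)$, $a=b+\beta S$ and $\ell=\chi(a)^2/2$. Here $\eta^2=1/(40(B+1))$, and $B$ is a large constant depending on $\gamma$. Hold $b=0$. Write $x=\eta w_1$, $v=w_2$, $\tS=(\eta q,r)$ and $\tilde\alpha_t=\beta^2\alpha_t$. Then $L=\frac12\beta^2\sin^2x$, and RTRL reads
\begin{align*}
q_{t+1}&=(1-z_t)q_t+z_t\cos x_t,&x_{t+1}&=x_t-\eta^2\tilde\alpha_tS_tq_t,\\
r_{t+1}&=(1-z_t)r_t+z_t(1-z_t)(\sin x_t-S_t),&v_{t+1}&=v_t-\tilde\alpha_tS_tr_t.
\end{align*}
Start from $S_0=1/4$, $x_0=\pi/4$, $q_0=r_0=0$ and a very negative $v_0$. Let $Z_t=\sum_{s<t}z_s$, and let $t_*$ be the first time at which $v_t\le v_0-B$.

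For $t\le\min(t_*,1/(100z_0))$, induction shows that $v_t$ is nonincreasing with steps at most $1$, and that
\[
Z_t\le\tfrac1{100},\quad|S_t-\tfrac14|\le\tfrac1{50},\quad q_t,r_t\in[Z_t/4,Z_t],\quad|x_t-\tfrac\pi4|\le4\eta^2(v_0-v_t)\le\tfrac1{10}.
\]
The induction uses that $\cos x$ and $\sin x-S$ lie in $[0.36,1]$ in this range.

Before $t_*$ we have $z_t\ge e^{-B}z_0$, and hence $v_0-v_t\ge\frac1{20}e^{-B}z_0\sum_{s<t}s\tilde\alpha_s$. At $t=\lfloor1/(200z_0)\rfloor$ the right side is of order $z_0^{\gamma-1}$, which exceeds $B$ when $z_0$ is small. So $t_*\le1/(200z_0)$. Writing $Z_*=Z_{t_*}$, we have
\[
Z_*\le\tfrac1{200},\qquad t_*\ge B,\qquad t_*z_{t_*}\le Z_*,\qquad B\le Z_*\sum_{s<t_*}\tilde\alpha_s.
\]

After $t_*$, and as long as $Z_t-Z_*\le Z_*/32$, we have $S_t\in[1/5,3/10]$ and $q_t,r_t\ge Z_*/8$. This is because each of $S$, $q$ and $r$ changes by at most $3z_t$ per step. During this period,
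\[
v_{t_*}-v_t\ge\frac{Z_*}{40}\sum_{t_*\le s<t}\tilde\alpha_s\ge\frac B{40}\Bigl[\Bigl(\frac{t+1}{t_*+1}\Bigr)^{1-\gamma}-1\Bigr].
\]
Since $z_t\le2z_{t_*}e^{v_t-v_{t_*}}$, the sum of the gates over the period is at most
\[
Z_*\Bigl(\frac2B+4\int_1^\infty e^{-B(u^{1-\gamma}-1)/40}\,du\Bigr).
\]
For large $B$ this is less than $Z_*/32$, so the period never ends.

Consequently, $S_t$ converges to a point of $[1/5,3/10]$, and $x_t$ decreases to $-\infty$ in steps of size at most $\eta^2$. The gradient $\partial_{w_1}L=\frac12\eta\beta^2\sin2x_t$ does not tend to zero. The limit of $\ell_t$ lies strictly between the two critical values $0$ and $\beta^2/2$. This proves part (i).

\subsection{With large gain, RTRL can oscillate forever}

The mechanism here is the classical instability of the MIT rule in adaptive control \cite{Parks}. Take $\theta=b\in\R^3$ and two units, with $z^i\equiv\eps$ and $g^i=\chi(a_i)$. Let
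\[
a=(b_1,\ b_2+3S^1,\ b_3+3S^2),\qquad\ell=\chi(a_3)^2/2,\qquad\alpha_t\equiv\mu\eps.
\]
While all $|a_i|\le1/2$, the derivatives $\tS^1=(1,0,0)$ and $\tS^2=(3,1,0)$ stay constant. The parameter then stays on the line $b=x\,(9,3,1)$, and
\begin{gather*}
x_{t+1}=x_t-\mu\eps(x_t+3S^2_t),\qquad S^1_{t+1}=S^1_t+\eps(9x_t-S^1_t),\\
S^2_{t+1}=S^2_t+\eps(3x_t+3S^1_t-S^2_t).
\end{gather*}
The eigenvalues of this linear system are $1+\eps\lambda$, where
\[
\lambda^3+(2+\mu)\lambda^2+(1+11\mu)\lambda+91\mu=0.
\]
By the Routh--Hurwitz criterion, all roots have negative real part when $\mu=1/100$, and some root has positive real part when $\mu=1$. For each small $\eps$, continuity gives $\mu\in(1/100,1)$ and a root with $|1+\eps\lambda|=1$. This root has real part $O(\eps)$, so $|1+\lambda|\ge1/2$.

The corresponding eigenvector with $x=1$ has $|S^1|\le18$ and $|S^2|\le114$. Hence the solution with $x_t=10^{-3}\operatorname{Re}(1+\eps\lambda)^t$ remains in the linear range forever. Along it, $\nabla L(\theta_t)=91x_t\,(9,3,1)$ and $\alpha\cM=\mu\le1$. The limiting average of $x_{t_j}^2$ over $j$ is at least $10^{-6}/2$.

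Divide \eqref{eq:main} by $J$ and let $J\to\infty$. The left side stays above an absolute positive constant, whereas the right side is at most $C_h\eps(h+\eps)$ in the limit. Letting $\eps\to0$ proves part (ii).

\subsection{The uncorrected biases can remain wrong}\label{S:corr}

Take one unit with $z=\sigma(-w)$, $g\equiv0$, $a=b+\beta S$ and $\ell=\chi(a)^2/2+(1+w^2)^{-1/2}$. Start from $S_0=1$, $w_0=1$, $b_0=-\beta$ and $\tS_0=0$.

The state $S_t$ decreases, and $a_{t+1}=(1-\alpha_t)a_t+\beta(S_{t+1}-S_t)$. Hence $a_t\in[-\beta,0]$ and $a_t\to0$. The $w$-component of $\tS_t$ is nonnegative, so
\[
w_{t+1}\ge w_t+\alpha_tw_t(1+w_t^2)^{-3/2}.
\]
It follows that $w_t^3\ge\sum_{s<t}\alpha_s$. Thus $\sum_tz_t<\infty$, and $S_t\to S_\infty>0$. The stationary state is zero for every $\theta$, so $\partial_bL(\theta_t)=b_t\to-\beta S_\infty\neq0$. This proves part (iii).

\subsection{Comparison with TBPTT}

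The bias of TBPTT is well known \cite{TO}. The following calculation shows its size within the class of Theorem \ref{thm:main}.

Let $X_t\in\{-1,1\}$ be resampled uniformly with probability $\eps$ at each step, so that $\tau=\lceil1/\eps\rceil$. Take $z\equiv\eps$, $g=vX$ with $v=\tanh w$, $a=b+\beta S$ and $\ell=\chi(a-\beta X/4)^2/2$. By symmetry, the mean update of $b$ vanishes at $b=0$, and we work there.

The stationary state is $vZ_t$, where $Z_t=\eps\sum_{k\ge1}(1-\eps)^{k-1}X_{t-k}$. As $\eps\to0$, both $\E Z_t^2$ and $\E X_tZ_t$ tend to $1/2$. Therefore
\[
L\to\frac{\beta^2}{64}\bigl(1+(4v-1)^2\bigr).
\]
TBPTT with window $H$ replaces $Z_t$, in the derivative of the state, by the sum of its first $H$ terms. If $\eps H\to0$, this sum divided by $\eps H$ differs from $X_t$ by $o(1)$ in $L^2$. The mean truncated gradient in $w$ is then
\[
\beta^2(1-v^2)\,\eps H\,\bigl(v/2-1/4+o(1)\bigr).
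\]
Its zero tends to $v=1/2$. There the loss is twice its minimum and equals that of the zero predictor. So for every window of length $o(\tau)$, the equilibrium of TBPTT stays a fixed distance from stationarity. RTRL stores only the current state and its derivative, and satisfies \eqref{eq:rate} with a constant independent of $\eps$.

\appendix
\section{A Variance Inequality}\label{S:var}

The proof below is the blocking argument for Marton couplings; compare \cite{Paulin}.

\begin{lemma}\label{lem:var}
Let $\xi$ be a vector-valued function of a two-sided sequence, with $|\xi(u)-\xi(u')|\le\sum_k\lambda_k\rho(u_k,u'_k)$ and $\sum_k\lambda_k<\infty$. Under Assumption \ref{as:data},
\[
\E|\xi(U^\circ)-\E\xi(U^\circ)|^2\le9\tau\sum_k\lambda_k^2.
\]
\end{lemma}

\begin{proof}
By uniform approximation and stationarity, we may assume that $\xi$ depends on finitely many coordinates, all with positive index. Let $s_m=\sum_{(m-1)\tau<k\le m\tau}\lambda_k$. Put $M_0=\E\xi$ and $M_m=\E[\xi\mid U^\circ_1,\dots,U^\circ_{m\tau}]$.

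Change the coordinates in $((m-1)\tau,m\tau]$, and couple the two futures. This changes $M_m$ by at most
\[
s_m+\sum_{j\ge0}r_{j\tau+1}\,s_{m+1+j},
\]
so the same quantity bounds $|M_m-M_{m-1}|$. Since $r_k$ is nonincreasing, $\sum_{j\ge0}r_{j\tau+1}\le1+\tau^{-1}\sum_kr_k\le2$. By orthogonality of martingale increments and Young's convolution inequality, the variance is at most $9\sum_ms_m^2$. By the Cauchy--Schwarz inequality, this is at most $9\tau\sum_k\lambda_k^2$.
\end{proof}

\end{document}
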